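# Third-Order Tensor Denoising Beats the Ratio of Its Rank-1 Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized conditional gradient turns an approximation algorithm for the tensor spectral norm into one for trace norm regularized learning, with the same ratio. We ask whether the learner must pay this ratio. For an arbitrary norm it must, even in least squares denoising. For trace norm denoising of a fully observed third-order tensor, we show that every polynomial ratio can be improved, provided the oracle returns rank-1 tensors. An oracle with ratio $O(I^\gamma)$, where $I$ is the smallest dimension, yields a randomized denoiser with ratio $I^{\gamma/(1+\gamma)}$ up to logarithms. An oracle with ratio $O(n^\gamma)$ on $n\times n\times n$ tensors yields $n^{2\gamma/(2+\gamma)}$ up to logarithms. Both reductions take polynomial time. They rest on a variant of conditional gradient that accepts additive oracle errors and pays only the power $2/3$ of their cost. The output is a tensor, without a decomposition certifying its trace norm.

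## 1 Introduction

The tensor trace norm is the natural convex surrogate of the tensor rank, but both it and its dual, the spectral norm, are NP-hard to compute [4, 5]. Yu, Cheng and Zhang [1] showed that one can still learn with it. Given an oracle that attains a fraction $\alpha$ of the spectral norm, generalized conditional gradient (GCG) asymptotically comes within a factor $1/\alpha$ of the regularized optimum. The idea is developed further in [2], and appeared independently for matrix factorization in [3].

This leaves one visible route to better guarantees: build a better oracle. For third-order tensors with smallest dimension $I$, the oracle in [1] has ratio $\sqrt I$. The best published polynomial-time ratio that we know is $O(\sqrt{I/\log I})$ [6, 7], and through GCG it is also the best guarantee that we know for denoising. Polynomial improvements were recently found for the related $2\to q$ norms [8], so better oracles may well exist.

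We ask a different question. *Whatever the best oracle turns out to be, can the learning problem be approximated better than the oracle's own problem?* There is room for this because the learner only has to return a tensor of small trace norm. GCG does more, since it also returns a decomposition proving that the norm is small.

Our main contribution is a positive answer for third-order denoising with oracles that return rank-1 tensors (Theorem 2 and Corollary 3). We run the oracle on a smaller random sketch, where its ratio is better. Sketching introduces additive errors, which are controlled by the matrix unfoldings. We then show that such errors are cheaper than multiplicative ones (Theorem 1). The latter result holds at every order, and with no oracle at all it already gives ratio $O(I^{1/3})$ at order three. We also show that no improvement on $1/\alpha$ is possible for general norms, and that the algorithm of [1] does lose order $\sqrt I$ in denoising.

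Several ingredients are borrowed. The auxiliary atoms that we add to GCG are those of the latent trace norm [10], and our last step resembles the truncated higher-order SVD [11]. Bounding Gaussian contractions through unfoldings is standard in tensor decomposition [12], and the sketch is analyzed with the matrix deviation inequality [13]. What is new, to our knowledge, is the reduction, and in particular its way of avoiding the full trace norm cost of the auxiliary atoms.

## 2 Trace Norm Denoising and Rank-1 Oracles

Tensors lie in $\mathbb R^{I_1\times\cdots\times I_K}$ with $K\ge3$ and $I_1\le\cdots\le I_K$. We write $\mathcal A_{(k)}$ for the mode-$k$ unfolding and $\mathcal A\times_kU$ for the tensor whose mode-$k$ unfolding is $U\mathcal A_{(k)}$. The spectral norm $\|\mathcal A\|_{\rm sp}$ is the maximum of $\langle\mathcal A,\mathbf u_1\circ\cdots\circ\mathbf u_K\rangle$ over unit vectors. Its dual $\|\mathcal A\|_{\rm tr}$ is the least total weight of a decomposition into unit rank-1 tensors. Hence $\|\mathcal A\|_{\sf F}\le\|\mathcal A\|_{\rm tr}$, and

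$$\|\mathcal A\times_kU\|_{\rm tr}\le\|U\|_{\rm sp}\|\mathcal A\|_{\rm tr}.\tag{1}$$

It is convenient to add a mode $0$ of dimension one. Then $\mathcal A_{(0)}$ is the row vector of all entries, and its spectral and trace norms both equal $\|\mathcal A\|_{\sf F}$.

For $0\le k\le K$, take the dimensions of the modes other than $k$, delete a largest one, and let $c_k^2$ be the product of the rest. Then (cf. [9])

$$\|\mathcal A\|_{\rm tr}\le c_k\|\mathcal A_{(k)}\|_{\rm tr}.\tag{2}$$

Indeed, each right singular vector of $\mathcal A_{(k)}$ splits into $c_k^2$ fibers along the deleted mode, and their Euclidean norms sum to at most $c_k$. The ratio of the oracle in [1] is $c_K=\prod_{k\le K-2}\sqrt{I_k}$. For $K=3$ we have $c_0=\sqrt{I_1I_2}$, $c_1=\sqrt{I_2}$ and $c_2=c_3=\sqrt{I_1}$.

Given $\mathcal Z$ and $\lambda>0$, the *denoising problem* is

$$\min_{\mathcal W}\ f(\mathcal W):=\tfrac12\|\mathcal W-\mathcal Z\|_{\sf F}^2+\lambda\|\mathcal W\|_{\rm tr}.\tag{3}$$

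An output $\mathcal W$ has *ratio* $r$ if $f(\mathcal W)\le r\min f$. No assumption is made on $\mathcal Z$.

A *rank-1 oracle with ratio* $\beta\ge1$ maps each tensor $\mathcal B$ of a given format to unit vectors satisfying $\langle\mathcal B,\mathbf u_1\circ\cdots\circ\mathbf u_K\rangle\ge\|\mathcal B\|_{\rm sp}/\beta$. Thus $\beta=1/\alpha$ in the notation of [1]. Randomized oracles with constant success probability are also allowed, since we can repeat them and keep the best answer. Running times are in real arithmetic, with the matrix SVD as a polynomial-time primitive. The letter $C$ denotes absolute constants.

## 3 Generalized Conditional Gradient with Additive Errors

We first relax the requirement on the oracle. Fix a set $M\subseteq\{0,\ldots,K\}$ of $m$ modes, a number $\beta\ge0$, and $a_k\in(0,1]$ for $k\in M$. A *$(\beta,a)$-oracle* maps $\mathcal R$ to a tensor $\mathsf O(\mathcal R)$ with $\|\mathsf O(\mathcal R)\|_{\rm tr}\le1$, $\langle\mathcal R,\mathsf O(\mathcal R)\rangle\ge0$, and

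$$\|\mathcal R\|_{\rm sp}\le\beta\,\langle\mathcal R,\mathsf O(\mathcal R)\rangle+\sum_{k\in M}a_k\|\mathcal R_{(k)}\|_{\rm sp}.\tag{4}$$

A coefficient $a_k>1$ can always be lowered to $1$, because $\|\mathcal R\|_{\rm sp}\le\|\mathcal R_{(k)}\|_{\rm sp}$.

One could split the top singular vectors of the unfoldings into fibers, as in (2), and obtain a multiplicative oracle with ratio $\beta+\sum_ka_kc_k$. Algorithm 1 pays only $(a_kc_k)^{2/3}$ for the $k$-th error.

---

**Algorithm 1:** Denoising with a $(\beta,a)$-oracle

1. If $\|\mathcal Z\|_{\sf F}\ge\lambda c_0^2$, **return** $\mathcal Z$.
2. Set $\rho\leftarrow\max\{1,\ \beta,\ (a_kc_k)^{2/3}:k\in M\}$, and prices $p_\star\leftarrow\lambda$ and $p_k\leftarrow\rho\lambda/a_k$ for $k\in M$. Set $\omega\leftarrow0$ and $\mathcal Y_j\leftarrow0$ for $j\in M\cup\{\star\}$. Below, $\mathcal Y$ always denotes $\sum_j\mathcal Y_j$.
3. **Repeat:**
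   - Set $\mathcal R\leftarrow\mathcal Z-\mathcal Y$ and $\mathcal A_\star\leftarrow\mathsf O(\mathcal R)$. For $k\in M$, let $(\mathcal A_k)_{(k)}$ be the outer product of a top pair of singular vectors of $\mathcal R_{(k)}$.
   - If $\langle\mathcal R,\mathcal A_j\rangle\le2p_j$ for all $j$, go to step 4. Otherwise pick a violating $j$.
   - Set $s\leftarrow\langle\mathcal R,\mathcal A_j\rangle-p_j$, then $\mathcal Y_j\leftarrow\mathcal Y_j+s\mathcal A_j$ and $\omega\leftarrow\omega+sp_j$.
   - Multiply $\omega$ and every $\mathcal Y_j$ by the $\theta\ge0$ minimizing $\frac12\|\mathcal Z-\theta\mathcal Y\|_{\sf F}^2+\theta\omega$.
4. For $k\in M$, let $P_k$ project onto the left singular vectors of $(\mathcal Y_k)_{(k)}$ with singular value above $p_k$. Let $\mathscr Q$ multiply each mode $k\in M$ by $\mathrm{Id}-P_k$.
5. **Return** $\mathcal W=\mathcal Z-\mathscr Q(\mathcal Z-\mathcal Y_\star)$.

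---

**Theorem 1** *Given a $(\beta,a)$-oracle, Algorithm 1 makes at most $c_0^4+1$ oracle calls, and its output for problem (3) satisfies, for all $\mathcal X$,*

$$f(\mathcal W)\le(m+3)^2\,\rho\,f(\mathcal X),\qquad\rho=\max\{1,\ \beta,\ (a_kc_k)^{2/3}:k\in M\}.$$

The proof is in Appendix A. Step 3 is GCG over an enlarged set of atoms, and the gain comes from steps 4 and 5. The components $\mathcal Y_k$ may have a large tensor trace norm, so we use them only to locate subspaces. In those subspaces we copy the data $\mathcal Z$. Write $\mathcal Z=\mathcal X+\mathcal E$ with $\mathcal X$ the unknown optimum. By (1), the copied part of $\mathcal X$ has trace norm at most $2\|\mathcal X\|_{\rm tr}$, although we never decompose it. Only the copied part of $\mathcal E$ pays the factor $c_k$.

For example, $\mathsf O\equiv0$ satisfies (4) with $M=\{K\}$ and $a_K=1$. This gives a deterministic denoiser with ratio $16c_K^{2/3}$ at every order, compared with $c_K$ in [1].

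**Shrinking the Oracle's Problem** Now let $K=3$. Algorithm 2 compresses the first $q$ modes to dimension $d$, calls a rank-1 oracle, and lifts the answer one mode at a time. In Appendix B we show that it satisfies (4) with probability at least $1/2$, where $\beta$ is the oracle's ratio *on the smaller format*.

---

**Algorithm 2:** Sketched oracle for a third-order tensor $\mathcal R$, with $q\in\{1,3\}$

1. Set $\mathcal B_0\leftarrow\mathcal R$. For $j=1,\ldots,q$, draw $G_j\in\mathbb R^{d\times I_j}$ with independent $N(0,1/d)$ entries and set $\mathcal B_j\leftarrow\mathcal B_{j-1}\times_jG_j$.
2. Let $(\mathbf u_1,\mathbf u_2,\mathbf u_3)$ be the answer of the rank-1 oracle on $\mathcal B_q$.
3. For $j=q,\ldots,1$, contract $\mathcal B_{j-1}$ with the current vectors in the two modes other than $j$. Replace $\mathbf u_j$ by the normalized result, or by any unit vector if the result is zero.
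4. **Return** $\mathbf u_1\circ\mathbf u_2\circ\mathbf u_3$.

---

Combining the two algorithms gives our main result.

**Theorem 2** *Let $K=3$, $n=I_3\ge2$, $1\le d\le I_1$ and $\delta\in(0,1/2)$. With probability at least $1-\delta$, and using $\mathrm{poly}(n)\log(1/\delta)$ oracle calls and other operations, problem (3) can be solved with the following ratios.*

*(a) Given a rank-1 oracle with ratio $\beta$ for the format $d\times I_2\times I_3$:*

$$C\Big(\beta+\big(\beta^2I_1\log n\,/\,d\big)^{1/3}\Big).$$

*(b) If $I_1=I_2=I_3=n$, given a rank-1 oracle with ratio $\beta$ for the format $d\times d\times d$:*

$$C\Big(\beta+\big(\beta^2n^2\log^3n\,/\,d^2\big)^{1/3}\Big).$$

**Corollary 3** *Fix $\gamma>0$ and let $K=3$.*

*(a) If a polynomial-time rank-1 oracle has ratio $O(I_1^\gamma)$ in all formats, then (3) has a randomized polynomial-time algorithm with ratio $O\big((I_1\log n)^{\gamma/(1+\gamma)}\big)$.*

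*(b) If a polynomial-time rank-1 oracle has ratio $O(n^\gamma)$ in all formats $n\times n\times n$, then in these formats (3) has a randomized polynomial-time algorithm with ratio $O\big((n^2\log^3n)^{\gamma/(2+\gamma)}\big)$.*

*Proof.* Take $d=\lceil(I_1\log n)^{1/(1+\gamma)}\rceil$ in (a) and $d=\lceil(n^2\log^3n)^{1/(2+\gamma)}\rceil$ in (b). If $d\le I_1$, both terms in Theorem 2 are $O(d^\gamma)$. Otherwise use the unsketched oracle in Theorem 1 with $M=\emptyset$, which also gives $O(d^\gamma)$. ∎

**Consequences** Let $\gamma_{\rm or}$ and $\gamma_{\rm den}$ be the infima of the exponents achievable in randomized polynomial time on $n\times n\times n$ tensors, for rank-1 oracles and for denoising respectively. Corollary 3 gives, with no complexity assumption,

$$\gamma_{\rm den}\le\frac{2\gamma_{\rm or}}{2+\gamma_{\rm or}}.$$

So denoising has a strictly smaller exponent than its oracle unless both exponents are zero.

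The tensor PCA conjecture [15, 16] says that a random spike of norm $n^{3/4-\epsilon}$ cannot be detected in standard Gaussian noise in polynomial time. The noise has spectral norm $O(\sqrt n)$, so the conjecture implies $\gamma_{\rm or}\ge1/4$. Under it, the guarantee of [1] can never have an exponent below $1/4$. Our reduction goes below $1/4$ as soon as an oracle reaches $\gamma<1/3$ in (a) or $\gamma<2/7$ in (b). An oracle with exponent $1/4$ would give $1/5$ and $2/9$ respectively.

Theorem 2 also gives an unconditional tradeoff between time and ratio. Searching a $\frac12$-net of the unit sphere of $\mathbb R^d$, with one SVD per point, is a rank-1 oracle with $\beta=2$. Hence ratio $O(1+(I_1\log n/d)^{1/3})$ is attainable in time $2^{O(d)}\mathrm{poly}(n)$.

**Other Losses** Let $\ell\ge0$ be $\mu$-strongly convex and $L$-smooth, with known minimizer $\mathcal Z$. Suppose $\mathcal W$ solves (3), with parameter $\lambda/L$, to ratio $r\ge1$. Then for every $\mathcal X$,

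$$\ell(\mathcal W)+\lambda\|\mathcal W\|_{\rm tr}\le\ell(\mathcal Z)+r\big(\tfrac L2\|\mathcal X-\mathcal Z\|_{\sf F}^2+\lambda\|\mathcal X\|_{\rm tr}\big)\le r\tfrac L\mu\big(\ell(\mathcal X)+\lambda\|\mathcal X\|_{\rm tr}\big).$$

All our ratios therefore extend to such losses, with an extra factor $L/\mu$.

## 4 Lower Bounds

Three examples show that the improvement needs both the tensor structure and a new algorithm, and that the power $2/3$ is natural.

**Proposition 4**

*(a) Let $\alpha\in(0,1]$ and $\epsilon\in(0,1)$. No algorithm that accesses a general norm only through an $\alpha$-approximate linear oracle over its unit ball can guarantee expected denoising ratio $(1-\epsilon)/\alpha$ in all dimensions, however many calls it makes.*

*(b) There are $n\times n\times n$ instances of (3) on which Algorithms 1 and 2 of [1], started at zero and accepting the plain GCG update, have ratio $\Omega(\sqrt n)$ at every iteration.*

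*(c) If a norm $\kappa$ on $\mathbb R^2$ is known only to satisfy $\|\cdot\|_2\le\kappa\le c\|\cdot\|_2$, no algorithm can guarantee expected denoising ratio below $c^{2/3}/6$.*

*Proof.* (a) Let $N\ge2$. In $\mathbb R^N$ put $\mathbf e=\mathbf 1/\sqrt N$ and $\mathbf v_j=\mathbf e+(\mathbf e_j-\mathbf 1/N)/N$. These vectors form a basis, with $\langle\mathbf v_j,\mathbf e\rangle=1$ and $\|\mathbf v_j-\mathbf e\|_2\le1/N$. Define

$$\kappa_i\Big(\sum_jx_j\mathbf v_j\Big)=\alpha|x_i|+\sum_{j\ne i}|x_j|.$$

The unit ball of each $\kappa_i$ lies between $B=\operatorname{conv}\{\pm\mathbf v_j\}$ and $B/\alpha$. Exact optimization over $B$ is therefore a valid oracle for all $i$, and with it the output does not depend on $i$.

Let $f_i(\mathbf w)=\frac12\|\mathbf w-N\mathbf e\|_2^2+\kappa_i(\mathbf w)$. Then $\min f_i\le f_i(N\mathbf v_i)\le\alpha N+\frac12$. For any $\mathbf w$, writing $x=\langle\mathbf w,\mathbf e\rangle$,

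$$\frac1N\sum_if_i(\mathbf w)\ge\tfrac12(N-x)^2+(1-\tfrac1N)x\ge N-\tfrac32.$$

Take expectations and let $N\to\infty$.

(b) Let $n=2r$, $\lambda=2/\sqrt r$, and

$$\mathcal X=\sum_{i\le r}\mathbf e_i\circ\mathbf e_i\circ\mathbf e_i,\qquad\mathcal Z=\mathcal X+\lambda\sum_{i>r}\mathbf e_i\circ\mathbf e_{r+1}\circ\mathbf e_i.$$

The oracle of [1] contracts mode 2 with the top left singular vector of $\mathcal Z_{(2)}$ and then takes an SVD. The nonzero rows of $\mathcal Z_{(2)}$ are orthogonal, with norms $1,\ldots,1,2$. So it selects $\mathbf e_{r+1}$ and returns an atom of value $\lambda$. The line search gives this atom weight zero, and the iterate stays at $0$. But $f(0)=(r+4)/2$, whereas $f(\mathcal X)\le2+2\sqrt r$.

(c) Let $\theta=c^{-1/3}$, $s=c^{2/3}$ and $\mathbf v_\pm=(1,\pm\theta)/\sqrt{1+\theta^2}$. Let the unit ball of $\kappa_\pm$ be the convex hull of $\mathbf v_\pm$, $-\mathbf v_\pm$ and the disc of radius $1/c$. Put $f_\pm(\mathbf w)=\frac12\|\mathbf w-(s,0)\|_2^2+\kappa_\pm(\mathbf w)$. Then $f_\pm(s,\pm s\theta)\le2s$.

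The vector $c(\theta,\mp1)/\sqrt{1+\theta^2}$ has length $c$ and is orthogonal to $\mathbf v_\pm$, so its dual norm for $\kappa_\pm$ is at most one. With $t=s/\sqrt{1+\theta^2}$, every $\mathbf w=(x,y)$ thus satisfies

$$\tfrac12\big(f_+(\mathbf w)+f_-(\mathbf w)\big)\ge\tfrac12(s-x)^2+tx\ge ts-\tfrac12t^2\ge s^2/3.\qquad∎$$

When $M=\{0\}$, the proof of Theorem 1 applies to any norm between $\|\cdot\|_{\sf F}$ and $c_0\|\cdot\|_{\sf F}$. Part (c) shows that the power $2/3$ is optimal in that generality. It is not a lower bound for the tensor trace norm itself.

**Limitations** We do not construct a better oracle, so the polynomial-time exponent that we obtain unconditionally at order three is $1/3$. Theorem 2 does not cover higher orders, tensor completion, or relaxations that return no rank-1 tensor. We also do not know whether the exponents in Corollary 3 are optimal.

## A Proof of Theorem 1

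Fix $\mathcal X$ and put $\mathcal E=\mathcal Z-\mathcal X$.

**Early Return** By (2) with $k=0$,

$$f(\mathcal Z)\le\lambda\|\mathcal X\|_{\rm tr}+\lambda c_0\|\mathcal E\|_{\sf F}\le f(\mathcal X)+\tfrac12\lambda^2c_0^2.$$

If $\|\mathcal Z\|_{\sf F}\ge\lambda c_0^2$, then also

$$f(\mathcal X)\ge\tfrac12\|\mathcal E\|_{\sf F}^2+\lambda(\|\mathcal Z\|_{\sf F}-\|\mathcal E\|_{\sf F})\ge\lambda\|\mathcal Z\|_{\sf F}-\tfrac12\lambda^2\ge\tfrac12\lambda^2c_0^2.$$

So step 1 has ratio $2$. From now on $\|\mathcal Z\|_{\sf F}<\lambda c_0^2$.

**The Loop** Let $\phi=\frac12\|\mathcal Z-\mathcal Y\|_{\sf F}^2+\omega\ge0$. Since $\|\mathcal A_j\|_{\sf F}\le1$ and $s>p_j\ge\lambda$, adding an atom changes $\phi$ by at most

$$-s\langle\mathcal R,\mathcal A_j\rangle+\tfrac12s^2+sp_j=-\tfrac12s^2<-\tfrac12\lambda^2.$$

Rescaling does not increase $\phi$, whose initial value is below $\frac12\lambda^2c_0^4$. Hence there are at most $c_0^4$ updates. This count does not use (4).

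Put $\omega_k=p_k\|(\mathcal Y_k)_{(k)}\|_{\rm tr}$ for $k\in M$. Whenever the stopping test is made,

$$\lambda\|\mathcal Y_\star\|_{\rm tr}+\sum_{k\in M}\omega_k\le\omega,\qquad\langle\mathcal R,\mathcal Y\rangle=\omega.\tag{5}$$

The inequality follows from the triangle inequality. The equality is the first-order condition for $\theta$ when $\theta>0$. Both of its sides vanish initially and when $\theta=0$.

At termination, (4) and the stopping test give

$$\|\mathcal R\|_{\rm sp}\le2\beta\lambda+2\sum_{k\in M}a_kp_k\le2(m+1)\rho\lambda.$$

By (5),

$$\|\mathcal R\|_{\sf F}^2+\omega=\langle\mathcal R,\mathcal Z\rangle\le\|\mathcal R\|_{\rm sp}\|\mathcal X\|_{\rm tr}+\tfrac12\|\mathcal R\|_{\sf F}^2+\tfrac12\|\mathcal E\|_{\sf F}^2.$$

Writing $S=\frac12\|\mathcal R\|_{\sf F}^2+\sum_{k\in M}\omega_k$, we conclude that

$$S+\lambda\|\mathcal Y_\star\|_{\rm tr}\le2(m+1)\rho\,f(\mathcal X).\tag{6}$$

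**Loss of the Output** The factors of $\mathscr Q$ are commuting orthogonal projections. The mode-$k$ factor retains only singular values of $(\mathcal Y_k)_{(k)}$ that are at most $p_k$. Therefore

$$\|\mathscr Q\mathcal Y_k\|_{\sf F}^2\le p_k\|(\mathcal Y_k)_{(k)}\|_{\rm tr}=\omega_k,\qquad\operatorname{rank}P_k\le\omega_k/p_k^2.\tag{7}$$

Since $\mathcal Z-\mathcal W=\mathscr Q(\mathcal R+\sum_{k\in M}\mathcal Y_k)$, the Cauchy–Schwarz inequality gives

$$\tfrac12\|\mathcal Z-\mathcal W\|_{\sf F}^2\le\tfrac12\Big(\|\mathcal R\|_{\sf F}+\sum_{k\in M}\sqrt{\omega_k}\Big)^2\le\tfrac{m+2}2\,S.\tag{8}$$

**Trace Norm of the Output** We have

$$\mathcal W=\mathscr Q\mathcal Y_\star+(\mathcal X-\mathscr Q\mathcal X)+(\mathcal E-\mathscr Q\mathcal E).$$

By (1), the first two terms have trace norms at most $\|\mathcal Y_\star\|_{\rm tr}$ and $2\|\mathcal X\|_{\rm tr}$.

The third term telescopes as $\sum_{k\in M}\mathcal E_k\times_kP_k$, where $\mathcal E_k$ is $\mathcal E$ multiplied by $\mathrm{Id}-P_j$ in all modes $j\in M$ with $j<k$. The $k$-th summand has Frobenius norm at most $\|\mathcal E\|_{\sf F}$, and its mode-$k$ unfolding has rank at most $\operatorname{rank}P_k$. By (2), (7) and $a_kc_k\le\rho^{3/2}$,

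$$\lambda\|\mathcal E_k\times_kP_k\|_{\rm tr}\le\frac{\lambda c_k\sqrt{\omega_k}}{p_k}\|\mathcal E\|_{\sf F}=\frac{a_kc_k}{\rho}\sqrt{\omega_k}\,\|\mathcal E\|_{\sf F}\le\sqrt{\rho\,\omega_k}\,\|\mathcal E\|_{\sf F}\le\frac{\omega_k}2+\frac\rho2\|\mathcal E\|_{\sf F}^2.$$

Adding these bounds to (8) and applying (6),

$$\begin{aligned}f(\mathcal W)&\le\tfrac{m+3}2S+\lambda\|\mathcal Y_\star\|_{\rm tr}+2\lambda\|\mathcal X\|_{\rm tr}+\tfrac{m\rho}2\|\mathcal E\|_{\sf F}^2\\&\le\big[(m+3)(m+1)+m+2\big]\rho\,f(\mathcal X)\le(m+3)^2\rho\,f(\mathcal X).\qquad∎\end{aligned}$$

## B Proof of Theorem 2

We use two published inequalities.

*Matrix deviation* [13]. Let $G\in\mathbb R^{d\times I}$ have independent $N(0,1/d)$ entries, let $\mathbf g\in\mathbb R^I$ be standard Gaussian, and let $U\subset\mathbb R^I$ be bounded. Then

$$\mathbb E\sup_{\mathbf x\in U}\big|\|G\mathbf x\|_2-\|\mathbf x\|_2\big|\le\frac C{\sqrt d}\,\mathbb E\sup_{\mathbf x\in U}|\langle\mathbf g,\mathbf x\rangle|.\tag{9}$$

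*Matrix Gaussian series* [14, Theorem 4.1.1]. If $H=\sum_ig_iH_i$ with fixed $d_1\times d_2$ matrices $H_i$ and independent standard Gaussians $g_i$, then

$$\mathbb E\|H\|_{\rm sp}\le\Big(2\log(d_1+d_2)\max\{\|\mathbb EHH^\top\|_{\rm sp},\|\mathbb EH^\top H\|_{\rm sp}\}\Big)^{1/2}.\tag{10}$$

For a third-order tensor define

$$\psi(\mathcal B)=\max\{\|\mathcal B_{(1)}\|_{\rm sp},\ \|\mathcal B_{(2)}\|_{\rm sp},\ \|\mathcal B_{(3)}\|_{\rm sp},\ \|\mathcal B\|_{\sf F}/\sqrt d\}.$$

**Lemma 5** *Let $d$ and all dimensions of $\mathcal B$ be at most $n$, where $n\ge2$. Fix $j\in\{1,2,3\}$, and let $G$ be a Gaussian matrix as in (9) acting on mode $j$. Let $U$ be the set of contractions of $\mathcal B$ with unit vectors in the other two modes, and let $\Delta=\sup_{\mathbf x\in U}|\|G\mathbf x\|_2-\|\mathbf x\|_2|$. Then*

$$\mathbb E\Delta\le C\sqrt{\frac{\log n}d}\max_{k\in\{1,2,3\}\setminus\{j\}}\|\mathcal B_{(k)}\|_{\rm sp},\qquad\mathbb E\,\psi(\mathcal B\times_jG)\le C\sqrt{\log n}\;\psi(\mathcal B).$$

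*Proof.* By symmetry take $j=1$, and let $B_i$ be the slices of $\mathcal B$ along that mode. Then $\sup_{\mathbf x\in U}|\langle\mathbf g,\mathbf x\rangle|=\|\sum_ig_iB_i\|_{\rm sp}$, and

$$\sum_iB_iB_i^\top=\mathcal B_{(2)}\mathcal B_{(2)}^\top,\qquad\sum_iB_i^\top B_i=\mathcal B_{(3)}\mathcal B_{(3)}^\top.$$

The first claim follows from (9) and (10).

For the second claim, consider the unfoldings of $\mathcal B\times_1G$. The first is $H=G\mathcal B_{(1)}$, for which

$$\mathbb EHH^\top=\frac{\|\mathcal B\|_{\sf F}^2}d\,\mathrm{Id},\qquad\mathbb EH^\top H=\mathcal B_{(1)}^\top\mathcal B_{(1)}.$$

Up to the order of its columns, the second is a row of $d$ independent blocks $\sum_iG_{li}B_i$. For it, $\mathbb EHH^\top=\sum_iB_iB_i^\top$, and $\mathbb EH^\top H$ is block diagonal with blocks $d^{-1}\sum_iB_i^\top B_i$. The third is the same with the slices transposed.

In each case both variance matrices have norm at most $\psi(\mathcal B)^2$, so (10) bounds the expected spectral norm by $C\sqrt{\log n}\,\psi(\mathcal B)$. Finally, $\mathbb E\|\mathcal B\times_1G\|_{\sf F}\le\|\mathcal B\|_{\sf F}$. Bounding the maximum in $\psi$ by the sum proves the claim. ∎

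**One Run of Algorithm 2** Let $\Delta_j$ be the quantity in Lemma 5 for $\mathcal B_{j-1}$ and $G_j$, and put $\bar\Delta=\sum_{j\le q}\Delta_j$. With $U$ as in that lemma, $\|\mathcal B_{j-1}\|_{\rm sp}=\sup_U\|\mathbf x\|_2$ and $\|\mathcal B_j\|_{\rm sp}=\sup_U\|G_j\mathbf x\|_2$. Hence $\|\mathcal B_q\|_{\rm sp}\ge\|\mathcal R\|_{\rm sp}-\bar\Delta$.

Consider lifting step $j$, and let $\mathbf x$ be the contraction computed there. Before the step, the current triple has value $\langle\mathbf u_j,G_j\mathbf x\rangle\le\|\mathbf x\|_2+\Delta_j$ on $\mathcal B_j$. After it, the triple has value $\|\mathbf x\|_2$ on $\mathcal B_{j-1}$. So the final value $v=\langle\mathcal R,\mathbf u_1\circ\mathbf u_2\circ\mathbf u_3\rangle$ is nonnegative and at least $\|\mathcal B_q\|_{\rm sp}/\beta-\bar\Delta$. Since $\beta\ge1$,

$$\|\mathcal R\|_{\rm sp}\le\beta v+2\beta\bar\Delta.\tag{11}$$

By Markov's inequality, $\bar\Delta\le2\,\mathbb E\bar\Delta$ with probability at least $1/2$.

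For part (a), take $q=1$. By Lemma 5 and (11), inequality (4) holds with probability at least $1/2$ for

$$M=\{2,3\},\qquad a_2=a_3=\min\{1,\ C\beta\sqrt{\log n/d}\}.$$

As $c_2=c_3=\sqrt{I_1}$, we have $(a_kc_k)^{2/3}\le C(\beta^2I_1\log n/d)^{1/3}$.

For part (b), take $q=3$. Applying Lemma 5 conditionally at each stage gives $\mathbb E\Delta_j\le C(\log n)^{j/2}\psi(\mathcal R)/\sqrt d$. So (4) holds with probability at least $1/2$ for $M=\{0,1,2,3\}$ and

$$a_0=\min\Big\{1,\frac{C\beta\log^{3/2}n}d\Big\},\qquad a_1=a_2=a_3=\min\Big\{1,\frac{C\beta\log^{3/2}n}{\sqrt d}\Big\}.$$

Here $c_0=n$, $c_1=c_2=c_3=\sqrt n$ and $d\le n$. Thus every $(a_kc_k)^{2/3}$ is at most $C(\beta^2n^2\log^3n/d^2)^{1/3}$.

**Amplification** At each oracle call of Algorithm 1, run Algorithm 2 independently $\lceil\log_2((c_0^4+1)/\delta)\rceil$ times and keep the atom of largest value. Conditionally on the past, (4) then fails with probability at most $\delta/(c_0^4+1)$. There are at most $c_0^4+1\le n^4+1$ calls, whether or not any of them fails. With probability at least $1-\delta$, (4) therefore holds at all of them, and Theorem 1 with $m\le4$ gives the stated ratios. ∎
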